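# Control from the Slow Features of a Single Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Slow feature analysis* (SFA) builds basis functions from the states visited by one sampling policy, without looking at actions or rewards. This article proves that such features can be used for *control* without assuming that they represent any value function. Suppose that every normalized function orthogonal to $p$ given features has slowness at least $2\lambda$. Let $H$ be the horizon, and let the goal be to come within $\varepsilon$ of every policy whose occupancy is at most $C$ times the sampling distribution. (i) If diffusion distances are bounded, *least-squares policy iteration* (LSPI) with exact expectations reaches this goal on the Krylov bases of the features, provided that control is interrupted by short random walks. Each improvement step is a control problem of horizon about $C/(\lambda\varepsilon)$, and in general no lookahead of smaller order suffices. (ii) On arbitrary state spaces, a planner that can also simulate the sampling policy backward in time reaches the goal with $p\exp\big(O(C\log^3(2CH/\varepsilon)/(\varepsilon\sqrt\lambda))\big)$ simulator calls. For fixed $C,\lambda,\varepsilon$ this is quasi-polynomial in $H$. (iii) With neither bounded diffusion distances nor backward simulation, $2^{\Omega(H^{1/3})}$ calls can be necessary even when $p,C,\lambda,\varepsilon$ are constants.

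**Keywords:** reinforcement learning, slow feature analysis, diffusion distance, least-squares policy iteration, planning, time reversal

## 1. Introduction

Böhmer et al. (2013) analyzed SFA (Wiskott and Sejnowski, 2002) as a source of basis functions for reinforcement learning. Their theorems concern the value of the *sampling policy*. Their experiments, however, used the features for control with LSPI (Lagoudakis and Parr, 2003). They hypothesized that features which encode the diffusion distances of a random policy help LSPI, and pointed out in their Section 6.1 that the theory no longer applies once the policy changes.

The difficulty is that a controller can preserve information which the sampling policy forgets within a few steps. The value of a new policy can therefore depend strongly on variables that SFA discards.

This article removes that dependence by changing the policies. Suppose the agent occasionally follows the sampling policy for a short time. At the start of such a walk, the value of *every* policy for *every* reward is a slow function. We show that the walks cost little, as long as the competing policy is covered by the sampling distribution. Slow features then carry all long-term information, and what remains is a short-term problem.

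### 1.1 Approximation Spaces for Control

Error bounds for LSPI contain a term that measures how well the basis represents the values or Bellman updates of all policies encountered (Munos, 2003; Lazaric et al., 2012). Lookahead improves stability but leaves such a term in place (Winnicki et al., 2021). For spectral features (Mahadevan and Maggioni, 2007), recent guarantees treat policy evaluation (Giorgi et al., 2026), smooth rewards (Chandrasekar and Machado, 2026), or policies that are strongly regularized toward the sampling policy (Ollivier, 2025).

Two results are closer to ours. Dubail et al. (2025) show that the successor measure of a given policy has approximately low rank once its first steps are dropped. Lee et al. (2025) accelerate policy evaluation by removing the leading eigenvectors of the evaluated policy. For control they remove only the constant eigenvector, because the others change with the policy. We keep the features fixed and assume nothing about the spectrum of any policy other than the sampling policy.

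### 1.2 Planning with Simulators

Sparse sampling plans at a cost that is independent of the number of states but exponential in the horizon (Kearns et al., 2002). Exponential cost can persist even if the optimal action values are linear in the features (Weisz et al., 2021). Laidlaw et al. (2023) obtain a smaller exponent when a few steps of lookahead on the values of the random policy already yield optimal actions. We make no such assumption on values or rewards.

Our coverage condition is the *single-policy concentrability* of offline learning (Rashidinejad et al., 2021). In large state spaces it is usually combined with realizability assumptions (Zhan et al., 2022). The backward models that we use have been studied for credit assignment by Chelu et al. (2020).

### 1.3 Contributions

1. Under bounded diffusion distances, LSPI with interruptions competes with all covered policies (Theorem 4). If the dynamics are also deterministic and each move can be undone quickly, it competes with the optimal policy from every state. The lookahead it needs is optimal up to logarithms (Theorem 5).
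2. With backward simulation, covered policies can be matched on any state space at a cost that is linear in $p$ and, for fixed $C,\lambda,\varepsilon$, quasi-polynomial in the horizon (Theorem 8).
3. Theorem 8 is false without backward simulation (Theorem 9).

The two guarantees need neither a self-adjoint transition operator nor precisely learned features.

## 2. Reinforcement Learning

### 2.1 The Control Problem

We consider a Markov decision process (MDP) with a standard Borel state space $\mathcal X$, finitely many actions and a reward $r(x,a)\in[0,1]$. The discount factor is $\gamma\in[\frac12,1)$, the *horizon* is $H=1/(1-\gamma)$, and $\varepsilon\in(0,1]$ denotes the accuracy. We write $P_af(x)$ for the expectation of $f$ after action $a$ in state $x$.

A *sampling policy* $\pi$ has transition operator $P$ and steady state distribution $\xi$. Put $\mu(dx,a)=\xi(dx)\pi(a|x)$. The start state has density $\nu$ with respect to $\xi$. The *return* of a policy $\tau$, which may use memory, is
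$$J(\tau)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(x_t,a_t)\in[0,1].$$

**Definition 1** *A policy is $C$-covered if its occupancy measure $(1-\gamma)\sum_t\gamma^t\Pr((x_t,a_t)\in\cdot\,)$ has a density $w\le C$ with respect to $\mu$. The supremum of $J$ over these policies is $J_C$.*

Whenever $J_C$ appears, we assume that a $C$-covered policy exists. For $\nu=1$ the sampling policy is one.

### 2.2 MDP in Hilbert Spaces

Unmarked norms and inner products of functions are those of $L^2(\xi)$ or $L^2(\mu)$. Define $D:L^2(\xi)\to L^2(\mu)$ by $Df(x,a)=f(x)-\gamma P_af(x)$. In terms of the stationary chain $(x_t,a_t)_{t\in\mathbb Z}$ of $\pi$, its adjoint is
$$D^*v(x)=\mathbb E[v(x_0,a_0)-\gamma v(x_{-1},a_{-1})\mid x_0=x].$$
We call $b(v)=D^*v-(1-\gamma)\nu$ the *imbalance* of $v$. By telescoping along trajectories, the density $w$ of a covered policy $\tau$ satisfies
$$b(w)=0,\qquad \langle r,w\rangle=J(\tau).\tag{1}$$

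### 2.3 Simulators

A *forward simulator* can draw a state from $\xi$. At any state seen so far, it can evaluate $r$, $\nu$ and the features, draw an action from $\pi$, or draw a successor under a chosen action. A *backward simulator* draws $(x_{-1},a_{-1})$ given $x_0$ in the stationary chain. Its state component is the kernel of $P^*$ (Böhmer et al., 2013, Lemma 4). Each of these operations counts as one *call*. A *planner* makes calls during preprocessing and before each action.

## 3. Construction of Bases and Policies

### 3.1 Slow Features and Their Krylov Bases

The *slowness* of $f$ is $\mathcal S(f)=\mathbb E(f(x_1)-f(x_0))^2=2\langle f,(I-P)f\rangle$ (Böhmer et al., 2013, Lemma 5).

**Definition 2** *Orthonormal features $\phi_1,\dots,\phi_p$ have rate $\lambda\in[1/H,1]$ if $\mathcal S(f)\ge2\lambda\|f\|^2$ for every $f$ orthogonal to them.*

Count the constant as the first SFA feature. If the $(p+1)$'th has slowness $s\in[4/H,2]$, the first $p$ have rate $s/2$. Moreover, the first $p+1$ features minimize total slowness among orthonormal sets of that size. Hence *any* $p$ orthonormal functions that miss the SFA optimum by at most $s/2$ have rate $s/4$. This tolerance involves neither $H$ nor $\varepsilon$.

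We treat the features as rewards and form their Krylov bases (Petrik, 2007). For an integer $n$ let
$$G=\tfrac12(I+\gamma P),\qquad \psi=(G^j\phi_i)_{1\le i\le p,\;0\le j<n},\qquad \Psi f=\langle f,\psi\rangle\in\mathbb R^{pn}.$$
The approximation space $\mathcal F$ is the span of $\psi$, and $\Pi$ is the orthogonal projection onto it. For exact SFA features of a self-adjoint $P$, this is just the span of the features.

### 3.2 LSPI with Interruptions

A *walk* follows $\pi$ for $T=t_0+\mathrm{Binomial}(n,\frac12)$ steps, where $t_0\ge1$. A *rule* $\sigma$ assigns to each state an action or the symbol "walk". The *interrupted policy* of $\sigma$ has a parameter $h$. At each decision it starts a walk with probability $1/(h+1)$ and otherwise obeys $\sigma$.

Let $U^\sigma f$ be the discounted reward before the first walk plus a discounted payoff $f$ at the state where that walk starts. Let $Uf=\max_\sigma U^\sigma f$, which is the bounded solution of
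$$(h+1)\,Uf=f+h\max\Big\{f,\ \max_a\big(r(\cdot,a)+\gamma P_aUf\big)\Big\}.\tag{2}$$
This is a control problem of horizon at most $h+1$. Starting from any rule $\sigma_0$, *interrupted LSPI* alternates two steps.

- **Evaluation.** Solve the linear equation $g=\Pi\, G^nU^{\sigma_k}[(\gamma P)^{t_0}g]$ for $g\in\mathcal F$, and put $\tilde f_k=(\gamma P)^{t_0}g$.
- **Improvement.** Choose $\sigma_{k+1}$ with $U^{\sigma_{k+1}}\tilde f_k\ge U\tilde f_k-\varepsilon/(36H)$.

The first step is the least-squares temporal difference equation for the process observed $t_0$ steps into each walk. States are always weighted by $\xi$. For the second step, $O(h\log(H/\varepsilon))$ rounds of value iteration suffice.

### 3.3 Balancing with the Adjoint Operator

The second algorithm searches the set $\mathcal V$ of state-action functions with values in $[0,C]$ for an approximate occupancy density. Let
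$$\Lambda=\tfrac12\sum_{j<n}G^j,\qquad\text{so that}\qquad (I-\gamma P)\Lambda=I-G^n.\tag{3}$$
As in approximate linear programming (de Farias and Van Roy, 2003), we force $\Psi b(v)$ to be small. Subtracting $\Lambda^*b(v)$ from $v$ then removes almost all imbalance, but may produce negative weights. The algorithm puts prices on the states where this happens.

Its parameters are
$$\delta=\frac\varepsilon6,\quad M=\frac{4CH}\delta,\quad m=\log M,\quad n=\Big\lceil\frac{4m}\lambda\Big\rceil,\quad \omega=35C\sqrt{nm},\quad N=\Big\lceil\frac{46\,\omega m}\delta\Big\rceil,\quad\Theta=2nNM^3.$$
Since $M\ge48$ and $\lambda\ge1/H$, we have $n\le5Hm\le M^2$ and $N\le920Mm^2\le M^4$.

Attach to each state $x_t$ of the stationary chain a second, independent action $a'_t\sim\pi(\cdot|x_t)$ that is not executed. Define
$$Rg(x)=\frac1{2n+2}\,\mathbb E\Big[\sum_{s=0}^n \big(g(x_{-s},a_{-s})+g(x_{-s},a'_{-s})\big)\,\Big|\,x_0=x\Big],$$
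$$q(v)=R[v^2]/C^2,\qquad u(v)=\Lambda^*b(v)/\omega,\qquad\chi(s)=M\log(1+e^s/M).$$
Write $u_k=u(v_k)$ and $q_k=q(v_k)$. Round $k=0,\dots,N$ uses the price $y_k=\chi'(z_k)$, where $z_0=0$ and
$$z_k=\tfrac1{42}\Big(\sum_{i=1}^{k-1}u_i+u_{k-1}-q_{k-1}\Big).$$
It approximately minimizes
$$F_k(v)=\sum_{i=1}^k\Big(\langle y_i,u(v)\rangle-\frac{\langle r,v\rangle}\omega\Big)+\langle1+y_k,q(v)\rangle+\Theta\,|\Psi b(v)|^2 .$$
More precisely, it returns some $v_k\in\mathcal V$ with
$$F_k(v)\ge F_k(v_k)+\langle y_k,q(v-v_k)\rangle-\tfrac1{N+1}\qquad\text{for all }v\in\mathcal V.\tag{4}$$
The exact minimizer qualifies, because $q$ is quadratic and $F_k-\langle y_k,q(\cdot)\rangle$ is convex. The output is
$$\bar v=\frac1N\sum_{k=1}^Nv_k,\qquad\bar u=\Lambda^*b(\bar v),\qquad\hat w=\bar v+\max\{2\delta-\bar u,\ \delta\}.$$
The price-weighted quadratic term adapts the regularizer of Sherman (2017), and the prices are updated optimistically as in Rakhlin and Sridharan (2013).

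## 4. Theoretical Analysis

Throughout, the features have rate $\lambda$. All proofs are in Appendix A.

### 4.1 Closure of the Approximation Space

**Lemma 3** *For every $f\in L^2(\xi)$,*
$$\|(G^*)^nf\|\le e^{-\lambda n/4}\|f\|+\sqrt n\,|\Psi f|\qquad\text{and}\qquad\|(I-\Pi)G^nf\|\le e^{-\lambda n/4}\|f\|.$$

Thus, whatever the agent does after a walk, its value is exponentially close to $\mathcal F$.

### 4.2 Policy Iteration

**Assumption 1** *For every $x$, the state reached after $t_0$ steps of $\pi$ has a density $k_x$ with respect to $\xi$, and $\|k_x\|\le\Delta$.*

The diffusion distance between $x$ and $y$ is $\|k_x-k_y\|$, so $\Delta$ can be taken as one plus the diffusion diameter. A finite MDP with $\xi>0$ admits $t_0=1$ and $\Delta=(\min_x\xi(x))^{-1/2}$.

**Theorem 4** *Under Assumption 1, let $C\ge1$ and*
$$n=\Big\lceil\frac4\lambda\log\frac{72\Delta H^3}\varepsilon\Big\rceil,\qquad h=\frac{C(2t_0+n)}\varepsilon.$$
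*Every evaluation step of interrupted LSPI has a unique solution. For $k\ge1+H\log(8/\varepsilon)$, the interrupted policy $\tau_k$ of $\sigma_k$ satisfies the following.*

*(a) $J(\tau_k)\ge J_C-\varepsilon$.*

*(b) If the MDP is deterministic and every transition can be undone in at most $\rho$ steps, where $1\le\rho\le C/4$, then the value of $\tau_k$ is within $\varepsilon H$ of the optimal value at every state.*

The same features serve every reward, and $H$ and $\Delta$ enter $h$ only through their logarithms.

Say that a policy has *lookahead $d$* if all it observes of a state is the tree of rewards, feature values and transition probabilities for the next $d$ steps, with state names removed.

**Theorem 5** *Let $C\ge1$ and $\lambda\le\frac16$, and let $d\ge C/\lambda$ be an integer. There is a finite MDP with $H=4d$, $t_0=1$ and $\Delta=d^{O(1)}$ in which the constant feature has rate $\lambda$, and every policy with lookahead $d$ falls short of some $O(C)$-covered policy by $\Omega(C/(\lambda d))$.*

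### 4.3 Planning in Arbitrary State Spaces

We now drop Assumption 1. The operator $\Lambda^*D^*$ sums up to $n$ terms. The next lemma shows that its effective size is only about $\sqrt n$.

**Lemma 6** *With the parameters of Section 3.3, let $|g|\le C$. Then $(\Lambda^*D^*g/\omega)^2\le q(g)+e$ for some function $e\ge0$ with $\mathbb E_\xi e\le M^{-10}$.*

**Lemma 7** *Suppose that (4) holds in every round. Let $w'\ge\delta$ be bounded, with $\|w'-\hat w\|\le\delta/(3H)$. Then the policy $\tau(a|x)\propto\pi(a|x)w'(x,a)$ satisfies $J(\tau)\ge J_C-\varepsilon$.*

**Theorem 8** *There is a planner with forward and backward simulators whose policy satisfies $J(\tau)\ge J_C-\varepsilon$ with probability at least $1-\varepsilon$ over preprocessing. It makes $pQ$ calls in preprocessing and $Q$ expected calls per action, where*
$$Q=\exp\Big(O\Big(\frac{C}{\varepsilon\sqrt\lambda}\,\log^3\frac{2CH}\varepsilon\Big)\Big).$$
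*The implied constant is absolute.*

The bound involves neither the size of the state space nor a metric on observations.

### 4.4 The Need for Time Reversal

**Theorem 9** *For all sufficiently large $H$ there is a family of finite MDPs with three actions and $\nu=1$, in which the constant feature has rate $1/12$, with the following property. Consider any planner that has only a forward simulator and makes at most $2^{H^{1/3}/20}$ expected calls in preprocessing and per action. On some member of the family its expected return is at most $J_8-1/20$.*

On the same family, Theorem 8 with $\varepsilon=1/50$ attains expected return at least $J_8-1/25$ with $\exp(O(\log^3H))$ calls.

## 5. Discussion

Theorem 4 confirms a version of the hypothesis of Böhmer et al. (2013), but for a modified algorithm. It does not cover LSPI with one-step greedy improvement, and Theorem 5 shows that some lookahead is unavoidable in general. Like their analysis, it uses exact expectations. Theorem 8 accounts for all sampling errors in planning, but takes the features and both simulators as given.

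The two guarantees address the same danger. A controller may steer into states so rare that accuracy in $L^2(\xi)$ says nothing about them. Bounded diffusion distances limit how rare a state can be, whereas backward simulation lets the planner detect where its own policy accumulates. Theorem 9 shows that the danger is real.

We do not know whether the exponent $\lambda^{-1/2}$ in Theorem 8 is optimal, or whether the cost can be made polynomial in $H$ for fixed $C,\lambda,\varepsilon$.

## 6. Summary

Given bounded diffusion distances or backward simulation, the slow features of one policy suffice to compete with every policy that it covers, for all rewards. Up to logarithms, the depth of planning is then set by coverage, accuracy and the relaxation time $1/\lambda$ of the variables that the features omit.

## Appendix A. Proofs of Section 4

### A.1 Proof of Lemma 3

The operators $P^*$ and $G^*$ are non-expansions. For $f$ orthogonal to the features,
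$$\|G^*f\|^2\le\tfrac12\big(\|f\|^2+\gamma\langle f,Pf\rangle\big)\le(1-\lambda/2)\|f\|^2.$$
For general $f$, put $f_j=(G^*)^jf$ and let $c_j$ be the norm of the projection of $f_j$ onto the features. Splitting off this projection gives $\|f_{j+1}\|\le e^{-\lambda/4}\|f_j\|+c_j$. Since $\sum_{j<n}c_j^2=|\Psi f|^2$, the first claim follows by Cauchy–Schwarz. It implies $\|(G^*)^n(I-\Pi)\|\le e^{-\lambda n/4}$, and taking adjoints gives the second. ∎

### A.2 Proof of Theorem 4

The discounted operator of a walk is $K=(\gamma P)^{t_0}G^n=\mathbb E(\gamma P)^T$. Put $t=\mathbb ET$, so that $Ct/h=\varepsilon/2$.

The maps $U^\sigma$ and $U$ are monotone non-expansions in supremum norm. Hence $KU^\sigma$ and $KU$ are monotone $\gamma$-contractions, with fixed points $0\le f^\sigma\le f^*\le H$. The function $W^\sigma=U^\sigma f^\sigma\in[0,H]$ is the discounted reward that the interrupted policy collects outside its walks. It is therefore a lower bound on the value of that policy. Put $W=Uf^*$, so that $f^*=KW$.

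*Cost of interruptions.* Equation (2) gives
$$W\ge KW\qquad\text{and}\qquad r-DW\le(W-KW)/h.\tag{5}$$
Let $\tau$ be $C$-covered with density $w$. By (1), (5) and the invariance of $\xi$,
$$J(\tau)-(1-\gamma)\langle\nu,W\rangle=\langle w,r-DW\rangle\le\frac Ch\,\mathbb E_\xi[W-KW]=\frac Ch(1-\mathbb E\gamma^T)\,\mathbb E_\xi W\le\frac{Ct}h=\frac\varepsilon2.$$

In case (b), let $\ell$ be the supremum of $(W(x)-W(y))_+$ over transitions $x\to y$. Then $W-KW\le t(\ell+1)$. By (5), no transition increases $W$ by more than $1+t(\ell+1)/h$. Applying this along the path that undoes a transition, and using $h\ge2\rho t$, gives $\ell\le\rho+(\ell+1)/2$. So $\ell+1\le4\rho\le C$, and $r-DW\le\varepsilon/2$ everywhere. The optimal value is therefore at most $W+\varepsilon H/2$.

In both cases it remains to show that $W^{\sigma_k}\ge W-\varepsilon H/2$.

*Evaluation.* Put $\zeta=\varepsilon/(36H)$, $\eta=\zeta/(2H^2)$ and $\tilde K=(\gamma P)^{t_0}\Pi G^n$. Lemma 3 and Assumption 1 give
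$$\|(K-\tilde K)f\|_\infty\le\Delta e^{-\lambda n/4}\|f\|\le\eta\|f\|_\infty.$$
Thus $\tilde KU^\sigma$ is a contraction with modulus $\gamma+\eta\le1-1/(2H)$. Its fixed point $\tilde f$ corresponds to the unique solution $g=\Pi G^nU^\sigma\tilde f$ of the evaluation step. Moreover,
$$\|\tilde f-f^\sigma\|_\infty\le(\gamma+\eta)\|\tilde f-f^\sigma\|_\infty+\eta H,$$
so $\|\tilde f-f^\sigma\|_\infty\le\zeta$.

*Improvement.* We follow the usual argument for approximate policy iteration (Bertsekas and Tsitsiklis, 1996). With $\sigma=\sigma_k$ and $\sigma'=\sigma_{k+1}$,
$$KU^{\sigma'}f^\sigma\ge KUf^\sigma-3\zeta\ge f^\sigma-3\zeta.$$
Iterating $KU^{\sigma'}$ gives $f^{\sigma'}\ge f^\sigma-3\zeta H$. One more application gives $f^{\sigma'}\ge KUf^\sigma-3\zeta H$. By induction, both $f^\sigma$ and $f^{\sigma'}$ lie between $f^*-e_k$ and $f^*$, where $e_k=\gamma^kH+3\zeta H^2$.

So $\tilde f_k$ is within $e_k+\zeta$ of both $f^{\sigma'}$ and $f^*$, and
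$$W^{\sigma'}\ge U\tilde f_k-e_k-2\zeta\ge W-2e_k-3\zeta.$$
For $k\ge H\log(8/\varepsilon)$ we have $2e_k+3\zeta\le\varepsilon H/2$. ∎

### A.3 Proof of Theorem 5

The states are a home state $0$, cells $1,\dots,2d$, and offers $(i,j)\in\{1,\dots,2d\}^2$. The agent starts at home. The reward is 1 in the cells and 0 elsewhere.

From home, every action leads to a uniformly random offer with probability $\kappa=\lambda/C$, and otherwise back home. At offer $(i,j)$, actions 1 and 2 lead to cells $i$ and $j$. In cell $i$ both lead to $i-1$. Away from home, action 3 leads home with probability $6\lambda$ and otherwise acts like action 1.

Let $\pi$ be uniform. Then $\mathcal S(f)\ge2\lambda\|f-f(0)\|^2$, so the constant has rate $\lambda$. Excursions from home have mean length at most $1/(2\lambda)$, so $\xi(0)\ge2/3$. For cell $i$ and $k=2d-i+1$,
$$\xi(i)\ge\frac{\xi(0)\kappa}{3d}\sum_{s<k}(1-2\lambda)^s=\Omega\Big(\frac{k}{Cd^2}\Big).$$
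Each offer has mass $\xi(0)\kappa/(4d^2)$. Hence $\Delta=d^{O(1)}$.

Let $\alpha\le2d$ be the expected discounted time spent in cells per offer. Offers are independent of the past, so the renewal equation at home gives the return $\alpha/(\alpha+\beta)$, where $\beta=1/(\gamma^2\kappa)+1/\gamma\in[C/\lambda,3d]$. For a policy with memory, the same formula with its largest attainable $\alpha$ is an upper bound.

Consider the policy that picks the larger cell and never uses action 3. Since $\gamma^{2d}\ge\frac12$, it has $\alpha^*\ge d/2$. Its normalized discounted number of entries into the cells is at most $1/\alpha^*$, and each entry reaches cell $i$ with probability at most $k/d$. Its occupancy of that cell is thus at most $2k/d^2$. At home and at offers its density is $O(1)$. So it is $O(C)$-covered.

A policy with lookahead $d$ cannot distinguish the offers with $i,j>d$, and therefore has $\alpha\le\alpha^*-\Omega(d)$. Its loss is at least
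$$\frac{\beta(\alpha^*-\alpha)}{(\alpha+\beta)(\alpha^*+\beta)}=\Omega\Big(\frac C{\lambda d}\Big).\qquad∎$$

### A.4 Proof of Lemma 6

Let $T\sim\mathrm{Binomial}(n,\frac12)$ be independent of the chain. By (3), $\Lambda=\mathbb E\sum_{s<T}(\gamma P)^s$. Write $g_s=g(x_{-s},a_{-s})$ and $g'_s=g(x_{-s},a'_{-s})$. Then $\Lambda^*D^*g=\mathbb E[Y|x_0]$, where
$$Y=\sum_{s<T}\gamma^s(g'_s-\gamma g_{s+1})=g'_0-\gamma^Tg'_T+Z,\qquad Z=\sum_{s=1}^T\gamma^s(g'_s-g_s).$$
Let $V\le4nC^2$ be the sum of the squared terms of $Z$. Given $T$, and read forward in time, each term is conditionally symmetric. Since $\cosh x\le e^{x^2/2}$, it follows that $\mathbb E\,e^{\theta Z-\theta^2V/2}\le1$ for all real $\theta$.

As in de la Peña et al. (2004), average over a centered Gaussian $\theta$ of variance $1/\alpha$:
$$\mathbb E\Big[\sqrt{\tfrac\alpha{\alpha+V}}\;e^{Z^2/(2(\alpha+V))}\Big]\le1.$$
Take $\alpha=nC^2M^{-24}$. By Markov's inequality, $Z^2\le48m(\alpha+V)$ outside an event $\mathcal B$ of probability at most $3M^{-12}$.

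Put $\Sigma=\sum_{s=0}^n(g_s^2+g_s'^2)$. Both $V$ and $(g'_0-\gamma^Tg'_T)^2$ are at most $2\Sigma$, and always $|Y|\le2nC$. Therefore
$$Y^2\le288m\Sigma+96m\alpha+4n^2C^2\,\mathbf 1_{\mathcal B}.$$
Now apply Jensen's inequality and $\mathbb E[\Sigma|x_0]\le4nC^2q(g)$, and divide by $\omega^2=1225\,nmC^2$. The first term contributes at most $q(g)$. The other two have total mean at most $nM^{-12}\le M^{-10}$. ∎

### A.5 Proof of Lemma 7

Fix a $C$-covered policy with density $w$ and return $J^*$. For the analysis only, put $v_{N+1}=w$. Define
$$d_k=q(v_k-v_{k-1}),\qquad\Gamma_k=\sum_{i=1}^ku_i-q_{k+1}.$$
All $q_k$ and $d_k$ lie in $[0,1]$, and Jensen's inequality gives $(q_k-q_{k-1})^2\le4d_k$. We also use
$$0\le\chi''\le\chi'\le M,\qquad\chi(0)\le1,\qquad\chi'(0)\le1,\qquad\chi(s)\ge M(s-m)_+ .$$

*Step 1: the densities.* Apply (4) in round $k-1$ at $v=v_k$, and sum over $k=1,\dots,N+1$. As $F_0\ge0$,
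$$F_N(w)\ge\sum_{k=1}^N\Big(\langle y_k,u_k\rangle-\frac{\langle r,v_k\rangle}\omega+\langle y_k-y_{k-1},q_k\rangle\Big)+\sum_{k=1}^{N+1}\langle y_{k-1},d_k\rangle-1.$$
By (1), $F_N(w)\le-NJ^*/\omega+1+\langle y_N,q_{N+1}\rangle$. Summation by parts and $\langle y_0,q_1\rangle\le1$ yield
$$\sum_{k=1}^N\langle y_k,\Gamma_k-\Gamma_{k-1}\rangle+\sum_{k=1}^{N+1}\langle y_{k-1},d_k\rangle\le3+\frac N\omega\big(\langle r,\bar v\rangle-J^*\big).\tag{6}$$

*Step 2: the prices.* Apply Lemma 6 to $v_k-w$ for $0\le k\le N$ and to $v_k-v_{k-1}$ for $1\le k\le N$. Let $e$ be the sum of the $2N+1$ remainders. Then
$$u_k^2\le1+e,\qquad(u_k-u_{k-1})^2\le d_k+e,\qquad3NM\,\mathbb E_\xi e\le1.$$
For $1\le k\le N$ put
$$E_k=\Gamma_k-42z_k=(u_k-u_{k-1})-(q_{k+1}-q_{k-1}),$$
so that $E_k^2\le15d_k+12d_{k+1}+3e$. Consider the Taylor remainder
$$\varrho_k=42\big(\chi(\Gamma_k/42)-\chi(z_k)\big)-y_kE_k.$$
Where $e\le1$, we have $|E_k|\le3$ and $|z_k-z_{k-1}|\le4/42$. Since $\chi''\le\chi'$, this implies $y_k\le2y_{k-1}$ and $\varrho_k\le y_kE_k^2/42$. Where $e>1$, we have $\varrho_k\le M|E_k|\le3Me$. In both cases
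$$\varrho_k\le\tfrac{30}{42}\,y_{k-1}d_k+\tfrac{12}{42}\,y_kd_{k+1}+3Me.$$
By convexity, $\chi(\Gamma_{k-1}/42)$ lies above the tangent at $z_k$. Therefore
$$42\big(\chi(\Gamma_k/42)-\chi(\Gamma_{k-1}/42)\big)\le y_k(\Gamma_k-\Gamma_{k-1})+\varrho_k.$$
Sum over $k$, integrate, and use (6) and $\Gamma_0\le0$:
$$42\,\mathbb E_\xi\chi(\Gamma_N/42)\le46+\frac N\omega\big(\langle r,\bar v\rangle-J^*\big).$$
We have $\Gamma_N\ge N\bar u/\omega-1$ and $(1+42m)\omega/N\le\delta$. So the left side is at least $(MN/\omega)\,\mathbb E_\xi(\bar u-\delta)_+\ge0$. It follows that
$$\langle r,\bar v\rangle\ge J^*-\delta,\qquad\mathbb E_\xi(\bar u-\delta)_+\le2C/M.\tag{7}$$

*Step 3: the slow part.* Inequality (4) at $v=w$ gives $F_k(v_k)\le M+2$. Since $\mathbb E_\xi|u_k|\le2$,
$$\Theta|\Psi b(v_k)|^2\le2NM+N+M+2\le6NM.$$
By convexity, $\sqrt n\,|\Psi b(\bar v)|\le2/M$. Also $|b(\bar v)|=|D^*(\bar v-w)|\le2C$. Lemma 3 now gives $\|(G^*)^nb(\bar v)\|\le4C/M$.

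*Step 4: the policy.* Write $\hat w=\bar v-\bar u+2\delta+(\bar u-\delta)_+$. On functions of the state alone, $D^*=I-\gamma P^*$. Hence (3) gives
$$D^*\hat w-(1-\gamma)(\nu+2\delta)=(G^*)^nb(\bar v)+(I-\gamma P^*)(\bar u-\delta)_+.$$
The right side has $L^1(\xi)$ norm at most $8C/M=2\delta/H$.

Let $V^\tau\in[0,H]$ be the value function of $\tau$. In every state, the $\tau$-average of $r-DV^\tau$ is zero. Thus
$$\langle r,w'\rangle=\langle V^\tau,D^*w'\rangle\le J(\tau)+2\delta+2\delta+2\delta/3.$$
On the other hand, $\hat w\ge\bar v$ and (7) give $\langle r,w'\rangle\ge J^*-4\delta/3$. So $J(\tau)\ge J^*-6\delta=J^*-\varepsilon$. ∎

### A.6 Proof of Theorem 8

We represent each $v_k$ by a *sampler*: a randomized procedure that, given $(x,a)$, returns a number in $[0,C]$. The function $v_k$ is *defined* as its mean. Since (4) refers to the earlier rounds only through these means, estimation errors do not compound. All exponents below are independent of $k$ and $p$.

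*Estimable functions.* Suppose samplers for $v_0,\dots,v_{k-1}$ are available. Call a function *estimable* if it has norm $M^{O(1)}$ and if, for every constant $c$, it can be estimated at a given argument with root mean square error $M^{-c}$, using $M^{O(1)}$ calls to simulators and samplers. The error is averaged over an argument drawn from $\xi$ or $\mu$.

The functions $r$, $(1-\gamma)\nu\le C$ and $v_0,\dots,v_{k-1}$ are estimable. So is every linear combination of features with coefficient norm $M^{O(1)}$. Two operations preserve estimability.

- We may apply pointwise an $M^{O(1)}$-Lipschitz map, of size $M^{O(1)}$ at the origin, to $M^{O(1)}$ estimable functions.
- We may apply $D$, $R$, $\Lambda$, $G^j$ with $j\le n$, or one of their adjoints. Each is a linear combination of $M^{O(1)}$ conditional expectations along the stationary chain, with coefficients $M^{O(1)}$. The simulated endpoint again has law $\xi$ or $\mu$. If $f$ is estimated with error $\eta$, an average over $s$ independent simulations thus estimates such an expectation with error at most $\eta+(\|f\|+\eta)/\sqrt s$.

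Each round nests only a bounded number of these operations.

*One round.* Write $\Theta|\Psi b|^2=\max_\theta\big(\theta\cdot\Psi b-|\theta|^2/(4\Theta)\big)$. For fixed $\theta\in\mathbb R^{pn}$, the minimizer over $\mathcal V$ of the resulting Lagrangian is
$$v_\theta=\mathrm{clip}_{[0,C]}\left(\frac{C^2}{2(1+R^*y_k)}\Big(\frac{kr-D\Lambda\sum_{i=1}^ky_i}\omega-D[\theta\cdot\psi]\Big)\right).$$
This function is estimable when $|\theta|\le M^{O(1)}$.

The dual function has gradient $\Psi b(v_\theta)-\theta/(2\Theta)$ and is $1/(2\Theta)$-strongly concave. Because $\|\Psi\|\le\sqrt n$ and $\|D\|\le2$, its gradient is $(1+2nC^2)$-Lipschitz. Its maximizer satisfies $\theta^\circ=2\Theta\Psi b(v_{\theta^\circ})$. Hence $|\theta^\circ|\le4\Theta C\sqrt n$, and $(v_{\theta^\circ},\theta^\circ)$ is a saddle point, so $v_{\theta^\circ}$ minimizes $F_k$.

Projected gradient ascent on this ball contracts by a factor $1-M^{-O(1)}$ per step. It therefore reaches any accuracy $M^{-c}$ in $M^{O(1)}$ steps, provided that the gradients have a sufficiently small root mean square error $M^{-O(1)}$.

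The gradient requires the vectors $\langle(G^*)^jb(v_\theta),\phi\rangle\in\mathbb R^p$. Draw $x\sim\xi$, estimate $(G^*)^jb(v_\theta)(x)$, clip the estimate to $[-2C,2C]$ and multiply by $\phi(x)$. By Bessel's inequality, the bias is at most the estimation error. An average of $s$ repetitions has total variance at most $4C^2p/s$.

By Markov's inequality, $pM^{O(1)}$ calls thus find $\theta$ with $|\theta-\theta^\circ|\le M^{-c}$, except with probability $\varepsilon/(N+1)$. Store $\theta$. Let the sampler of $v_k$ be an estimator of $v_\theta$ with error $M^{-c}$, clipped to $[0,C]$. Then $\|v_k-v_{\theta^\circ}\|\le M^{O(1)-c}$. The right side of (4) is $M^{O(1)}$-Lipschitz in $v_k$ on $\mathcal V$, so (4) holds when $c$ is a large enough absolute constant.

*Acting.* After round $N$, the function $\hat w\in[\delta,3nC]$ is estimable. Clip an estimator with error $\delta/(3H)$ to this interval, and call its mean $w'$. In state $x$, draw $a\sim\pi(\cdot|x)$ and accept it with probability equal to a fresh estimate divided by $3nC$. Repeat until an action is accepted. This executes exactly the policy of Lemma 7, with at most $3nC/\delta$ expected trials.

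*Cost.* Each sampler makes $M^{O(1)}$ calls to simulators and earlier samplers. An action therefore costs $M^{O(N)}$ simulator calls, and preprocessing costs $pM^{O(N)}$. Finally, $N=O(Cm^2/(\varepsilon\sqrt\lambda))$. ∎

### A.7 Proof of Theorem 9

*The MDP.* Let $L=\lfloor H^{1/3}/10\rfloor$ and $\ell=6L^2$. A word over $\{0,\dots,L\}$ is *dead* if it ends in 0, or if exactly $\ell$ letters follow the first occurrence of its smallest letter. Otherwise it is *live*. We use only words with no dead proper prefix. Their length is at most $L\ell+1$.

A state consists of a word, a symbol and one of $Z$ copy numbers. After every transition, the symbol and the copy number are redrawn independently, the latter uniformly. The symbol is $*$ or $L$ with probability $\frac14$ each, and each of $0,\dots,L-1$ with probability $1/(2L)$. We order $*$ above $L$. The actions are:

| Action | $\pi$ | Effect on the word | Reward |
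|---|---|---|---|
| push | $1/6$ | appends the symbol, reading $*$ as $L$ | 1 |
| wait | $1/6$ | none | $2/3$ |
| pop | $2/3$ | deletes the last letter, if any | 0 |

There are two exceptions. A push at a dead word leaves it unchanged and pays 0. A push of $*$ at the empty word leaves it empty and pays 1; we call it *free*. The members of the family differ only in the names of the states.

*Rate.* The word performs a reversible walk on a tree. The children of a word carry in total at most a quarter of its mass, so the empty word has mass at least $\frac34$.

Write $f=f_1+f_2$, where $f_1$ is the conditional mean given the word. Let $\nabla f_1$ be its difference to the parent word, and zero at the root. For $g=f_1-f_1(\emptyset)$ we have $\|g\|\le\frac12\|g\|+\|\nabla f_1\|$, so $\mathrm{Var}f_1\le4\|\nabla f_1\|^2$. Counting only pops,
$$\mathcal S(f)\ge\tfrac23\big(\|\nabla f_1\|^2+\|f_2\|^2\big)\ge\tfrac16\mathrm{Var}f.$$

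*A covered policy.* Pop until the word is empty, then push on $*$ and wait otherwise. At the empty word, the occupancy density is at most $1/(\frac34\cdot\frac16)=8$. Any other word is visited at most once, with probability at most $\frac43$ times its mass, so the density there is at most 2. The initial word has mean length at most $\frac13$. Hence $J_8\ge\frac34-o(1)$.

*What a planner sees.* Choose the names uniformly at random. Consider preprocessing and the first $\lceil5H\rceil$ actions. Replace each draw from $\xi$, including the start state, by $\lceil H\rceil$ steps of $\pi$ from the empty word. The word chain has spectral gap and holding probability at least $\frac16$, so each replacement costs at most $(5/6)^H$ in total variation.

The expected number of states drawn is $O(H^22^{H^{1/3}/20})=o(2^L)$. We may therefore stop the run after $2^L-1$ draws. For large $Z$, no state is drawn twice, and the names can be treated as part of the planner's own randomness. Together these changes alter probabilities by $o(1)$. The planner now learns only which draws have dead words.

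Number the draws and give each a *stack*. A push from a live draw $j$, free or not, appends $j$ to its stack. A pop removes the last entry, and all other moves keep the stack. The word of a draw consists of the symbols of its stack entries, with leading $*$'s deleted and the other $*$'s read as $L$.

Draw $k$ is *below* $j$ if $j$ is in the stack of $k$. Draw $j$ is an *$i$-record* if it is live and its symbol $i\le L$ is smaller than every letter of its word. The record *expires* at the first dead draw below $j$ whose smallest letter is $i$.

*Claim. With probability $1-o(1)$, whenever an $i$-record with $i\ge1$ expires, two $(i-1)$-records below it have already expired.*

Fix $j$ and $i$. Generate the symbols from two independent sequences: draw $k$ uses $s'_k$ if it is below $j$, and $s_k$ otherwise. Condition on the planner's randomness, on all $s_k$ and on all $\min(s'_k,i-1)$. The events $\{s'_k\ge i\}$ are then independent, and each has probability at most $1-1/(2L)$.

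Suppose $j$ is an $i$-record that violates the claim. Let $j'$ be the only $(i-1)$-record below it that expired earlier, if there is one. Before $j$ expires, the conditioned data and $j'$ determine whether each draw is dead:

- If the draw is not below $j$, its word is known.
- If an entry after $j$ has a symbol less than $i-1$, the smallest letter and its first position are known.
- Otherwise, the draw is dead exactly if $j'$ is in its stack and is followed by $\ell$ entries (by none if $i=1$).

Each of the at most $2^L$ guesses for $j'$ thus defines a deterministic run. For the correct guess, its stacks agree with the true ones up to and including the draw at which $j$ expires. In that draw, $j$ is followed by $\ell$ distinct entries $k$, all with $s'_k\ge i$.

A union bound over $i$, $j$, the guess and the draw bounds the failure probability by $L\,8^Le^{-\ell/(2L)}=L\,(8/e^3)^L=o(1)$. This proves the claim.

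No draw lies below two different records of the same value. By induction, an expired $i$-record has at least $2^i$ draws below it. So with probability $1-o(1)$, no $L$-record expires.

*The return.* With this probability, the run agrees with a modified run in which words with smallest letter $L$ are never dead. In the modified run, the observations do not depend on which symbols are $*$ and which are $L$. Whether the current word is empty depends only on earlier draws. At each time, a free push is therefore exactly as likely as a push of $L$ at the empty word, and the latter lengthens the word.

Among the first $T\le\lceil5H\rceil$ actions of the true run, let $A$ count the pushes that lengthen the word and $F$ the free pushes. We have shown that $\mathbb EF\le\mathbb EA+T\cdot o(1)$. There are at least $A-(L\ell+1)$ pops. The expected total reward is thus at most
$$\tfrac23T+\tfrac13\,\mathbb E\big[F+A-2(A-L\ell-1)\big]\le\big(\tfrac23+o(1)\big)T+L\ell+1.$$
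The return is $1/H$ times the expected total reward up to an independent geometric time of mean $H$. Truncating that time at $\lceil5H\rceil$ loses at most $e^{-5}$. The expected return is therefore at most $\frac23+0.006+e^{-5}+o(1)$, which is less than $J_8-\frac1{20}$ for large $H$. This holds on average over the names, and hence for some choice of names. ∎
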